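# THE COST OF HIGH ACCURACY IN THE CONTINUOUS QUADRATIC PENALTY METHOD FOR LINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Introduction

Evtushenko [1] replaced the repeated minimizations of the penalty function procedure by one differential equation, and proved that for convex problems its trajectories approach the solution set. For linear inequalities and a quadratic penalty the equation goes back to Polyak [2]. On a digital computer, [1] proposes to follow it by Euler's scheme. That paper ends with a warning about high precision calculations, and blames the difficulty on the growth of the penalty coefficient.

We determine how far Euler's scheme can be improved in a very favourable case: at most $n$ linear inequalities and unknowns, a bounded and polynomially conditioned feasible set, a quadratic penalty and a constant coefficient. Let the required accuracy be $\varepsilon=n^{-k}$ with $k$ fixed. The usual error estimate for Euler's scheme calls for $n^{k+O(1)}$ steps. Our results are as follows; the terms $O(1)$ do not depend on $k$.

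1) The whole trajectory and its limit can be computed in time $n^{\sqrt{2k}+O(1)}$.

2) In the worst case every piecewise polynomial approximation of the trajectory has at least $n^{\sqrt{2k}-O(1)}$ coefficients, however its steps and degrees are chosen. This bound is unconditional.

3) Under the strong exponential time hypothesis, the limit alone requires time $n^{\sqrt{2k}-O(1)}$ in the worst case, by any algorithm.

The cost is thus governed by $\exp\sqrt{2\ln n\,\ln(1/\varepsilon)}$, and the constant 2 is sharp. The lower bounds carry over to the exterior methods of [1] for linear programming. They concern the trajectory and the solution which it selects. Finding some solution of the inequalities takes only polynomial time.

The closest earlier work is the following. Integrators which locate the points of non-smoothness [3] pay for every such point they meet. Kawamura [4] proved that a Lipschitz equation with a polynomial-time computable right-hand side can have a PSPACE-complete solution. Šíma and Orponen [5] simulated general computations by symmetric Hopfield networks. Hardness is also known for discretized piecewise affine equations [6] and for quadrature of functions given by neural networks [7]. These results do not treat convex penalty functions, and we know of no earlier upper or lower bound with the exponent $\sqrt{2k}$.

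We borrow three ideas. Separation of scales, which makes a coupling act in one direction, appears in [4, 5]. Composing a sawtooth function with itself and counting oscillations is the argument of [8]. Splitting the variables of a formula into blocks is used as in [9].

## Statement of Problem and Some Definitions

Let $X=\{x\mid Ax\le b\}$. With the penalty $S(x)=\frac12\|(Ax-b)_+\|^2$, method (28) of [1] is

$$\dot x=f(x)=-A^T(Ax-b)_+,\qquad x(0)=x_0. \tag{1}$$

Norms are Euclidean, and the positive part is taken by components.

**Definition:** System (1) is *regular of size $n$* if it has at most $n$ inequalities and at most $n$ unknowns, all entries of $A,b,x_0$ and all coordinates of points of $X$ lie in $[-1,1]$, and some point $\bar x$ satisfies every inequality with slack at least $1/n$.

**Definition:** The *weight* of a piecewise polynomial curve is the sum, over its pieces, of the degree plus one. Continuity is not required. We denote by $N(n,k)$ the least number such that the trajectory of every regular system of size $n$ stays, for all $t\ge0$, within $n^{-k}$ of a curve of weight at most $N(n,k)$.

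An integrator which makes $M$ steps and interpolates by polynomials of degree $r$ produces a curve of weight at most $M(r+1)$. Throughout, $k$ is a positive integer and $n$ exceeds a sufficiently large absolute constant. Constants in error terms $O(\cdot)$ are absolute.

We shall need some standard estimates.

**Lemma 1** For any system (1) and any continuous, piecewise smooth curve $z$,

$$\|z(t)-x(t)\|\le\|z(0)-x_0\|+\int_0^t\|\dot z-f(z)\|\,dt'. \tag{2}$$

The distance from $x(t)$ to any fixed point of $X$ does not increase. If the system is regular of size $n$, then $f$ has Lipschitz constant $n^2$, $\|x(t)\|\le3\sqrt n$, $\|f(x(t))\|\le n^3$, and

$$\|x(t')-x(t)\|\le4\sqrt n\,e^{-t/(4n^3)}\quad\text{for } t'\ge t. \tag{3}$$

In particular the trajectory has a limit $x_\infty$.

By convexity of $S$ we have $(f(z)-f(x),z-x)\le0$, which gives (2). Constant curves in $X$ give the second assertion. In the regular case $\|A\|\le n$, $f(\bar x)=0$ and $\|x(t)-\bar x\|\le2\sqrt n$, and the next three bounds follow.

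Let $\rho$ be the distance from $x=x(t)$ to $X$, let $\pi$ be the nearest point, and put $r=\|(Ax-b)_+\|$. As in [10], the point $x+\min(1,nr)(\bar x-x)$ is feasible, so $\rho\le2n^{3/2}r$. Hence

$$\tfrac{d}{dt}\rho^2/2=(x-\pi,f(x))\le-r^2\le-\rho^2/(4n^3).$$

Since $\rho(0)\le2\sqrt n$ and $\|x(t')-x(t)\|\le2\rho(t)$, we obtain (3).

## Nested Approximation Technique

One Picard iteration, applied to a polynomial of degree $j$, produces at most about $nj$ polynomial pieces. At little extra cost we can therefore also shorten the step $n$ times at each iteration, and restart from the best value available. The successive iterations then gain the factors $n^{-1},n^{-2},\dots,n^{-p}$, whose product is $n^{-p(p+1)/2}$.

**Theorem 1** If $1\le k\le n$, then

$$N(n,k)\le(16n\sqrt k)^{\sqrt{2k}+15}.$$

For a regular system with rational data, such an approximating curve, and a point within $n^{-k}$ of $x_\infty$, can be computed in a number of bit operations bounded by this quantity times a fixed polynomial in $n$ and the length of the data.

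Let $p$ be the least positive integer with $p(p+1)/2\ge k+9$. Then $p\le\sqrt{2k}+6\le8\sqrt k$. Put

$$h_j=n^{-3-j},\qquad \gamma=n^{-k-3p-9}.$$

We construct a continuous curve $z$ on $[0,n^5]$ from left to right, starting with $z(0)=x_0$. Divide this interval into segments of length $h_0$, said to have rank 0. Inside such a segment, all polynomials are expanded in powers of $t-a_0$, where $a_0$ is its left end.

A segment $I$ of rank $j$ with left end $a$ is processed when $z$ is known on $[0,a]$. It comes with a vector polynomial $G_I$, which is zero for rank 0. Define

$$Z_I(t)=z(a)+\int_a^tG_I(t')\,dt'.$$

If $j=p$, set $z=Z_I$ on $I$. If $j<p$, perform three operations.

a) Cut $I$ at the multiples of $h_{j+1}$. Cut it also at $\gamma\lfloor t/\gamma\rfloor$ and $\gamma\lceil t/\gamma\rceil$ for every zero $t\in I$ of every component of $AZ_I-b$ which does not vanish identically. The parts have rank $j+1$.

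b) For each part $I'$, keep in $-A^T(AZ_I-b)$ only the inequalities whose residual is positive at the midpoint of $I'$. Round the coefficients towards zero to multiples of $\gamma$. The result is $G_{I'}$.

c) Process the parts from left to right.

A segment of rank $j$ has length at most $h_j$, and $\deg Z_I\le j$. It has at most $n+1+2nj\le2np$ parts.

We prove that $\|z-x\|\le n^{-k}/2$ by induction over the segments of rank $p$. Suppose that this holds up to the left end of such a segment, and let $t_*$ be its right end. By Lemma 1, all starting values used so far satisfy $\|z(a)\|\le n$ and $\|f(z(a))\|\le2n^3$.

First we estimate the error of operation b). Let $|Z|$ denote the sum of the norms of the coefficients of $Z$. We have

$$|G_{I'}|\le n^2|Z_I|+n^2,\qquad |Z_{I'}|\le n+2|G_{I'}|.$$

Hence $|Z_I|\le n^{3j+1}$ in rank $j$, and $\|\dot Z_I\|\le n^{3p}$ on $I$ when $j<p$. A residual which vanishes identically, or has no zero inside $I'$, is treated exactly. Otherwise $I'$ has length $\gamma$, and the modulus of this residual on $I'$ is at most $n^{3p+1/2}\gamma$. Including the rounding, we obtain

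$$\|G_{I'}-f(Z_I)\|\le2n^{3p+2}\gamma\le n^{-k-6}\quad\text{on } I'. \tag{4}$$

Now fix a segment of rank 0 which begins before $t_*$. Let $\Delta_j$ be the supremum of $\|G_I(t)-f(z(t))\|$ over its subsegments $I$ of rank $j$ and over $t\in I$, $t<t_*$. On segments of rank $p$ we have $\dot z=G_I$. In every rank, $Z_I$ and $z$ agree at the left end of $I$. Consequently

$$\|Z_I-z\|\le h_j(\Delta_j+\Delta_p)$$

in rank $j$, up to time $t_*$. Together with (4) and the Lipschitz bound this gives

$$\Delta_0\le2n^3+\frac{\Delta_0+\Delta_p}{n},\qquad
\Delta_{j+1}\le\frac{\Delta_j+\Delta_p}{n^{j+1}}+n^{-k-6}. \tag{5}$$

By induction on $j$, the second inequality yields

$$\Delta_j\le n^{-j(j+1)/2}\Delta_0+\Delta_p/2+2n^{-k-6}.$$

Taking $j=p$ we find $\Delta_p\le2n^{-k-9}\Delta_0+4n^{-k-6}$. The first inequality in (5) now gives $\Delta_0\le3n^3$, and so $\Delta_p\le10n^{-k-6}$. By (2), $\|z-x\|\le10n^{-k-1}\le n^{-k}/2$ on $[0,t_*]$. The induction is complete.

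Extend $z$ as a constant for $t\ge n^5$. By (3) and $k\le n$, the error stays below $n^{-k}$, also in the limit. The weight is at most $1+(p+1)n^8(2np)^p$, which is within the stated bound. So is the total number of segments.

All cut points are multiples of $\gamma$. At these points the coordinates of $z-x_0$ are multiples of $\gamma^{p+1}/p!$. With the bounds on $|Z_I|$, this shows that all numbers have polynomial length. The zeros in a) can be located on the grid in polynomial time by Sturm sequences and bisection. Theorem 1 is proved.

## Cascades of Inequalities

For the lower bounds we build systems in which each unknown drives the next, while the reaction is small. Fix an integer $Q$ with $2\le Q\le n$. Derivatives with respect to a new time $s$ are denoted by primes.

**Definition:** A *cascade* is a system of equations whose variables have levels $-1,0,1,\dots$. The only variable of level $-1$ satisfies $u_{-1}'=0$, $u_{-1}(0)=1/Q$. A variable $v$ of level $j\ge0$ satisfies

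$$v'=Q^{j+1}\sum_h\eta_h(w_h-\theta_h)_+,\qquad v(0)=0. \tag{6}$$

Here $\eta_h=\pm1$ and $0\le\theta_h\le2$. The form $w_h$ is one variable of level $j-1$, plus a combination of other variables of levels below $j$ with non-negative coefficients of sum at most 1.

Put

$$\delta=n^{-5},\qquad\lambda_{-1}=n^{-11},\qquad\lambda_j=\tfrac12\delta Q^{-j-1}\lambda_{j-1}.$$

Since $11+6(j+1)+(j+1)(j+2)/2\le(j+8)^2/2$, we have

$$\lambda_j\ge n^{-(j+8)^2/2}. \tag{7}$$

To a variable $v$ of level $j$ we attach the unknown $x[v]=\lambda_jv$, with the corresponding initial value. To each term of (6) we attach the inequality

$$r_h=\lambda_{j-1}(w_h-\theta_h)-\tfrac12\eta_h\,x[v]\le0, \tag{8}$$

where $w_h$ is expressed through the unknowns. In the form $Ax\le b$, the coefficients lie in $[-1,1]$, every row has sum at least $1/2$, and the entries of $b$ lie in $[0,1]$. Thus the origin is feasible, and the point with all coordinates $-1/4$ has slack at least $1/8$.

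**Lemma 2** Suppose that the cascade has at most $n$ terms, and let $x(t)$ be the trajectory of (1) for the inequalities (8). The functions $v(s)=x[v](\delta s)/\lambda_j$ satisfy the equations of the cascade with errors $O(n^{-4})$, as long as all of them have modulus at most 11.

Indeed, an inequality attached to the equation of $v$ contributes to $v'$ the amount

$$\frac{\delta\eta_h}{2\lambda_j}(r_h)_+=Q^{j+1}\eta_h\Big(w_h-\theta_h-\tfrac14\eta_h\delta Q^{-j-1}v\Big)_+ .$$

This differs from the required term by at most $\delta|v|/4$. Any other inequality containing $x[v]$ belongs to a level $i>j$. Its contribution has modulus at most $\delta(r_h)_+/\lambda_j\le\delta(r_h)_+/\lambda_{i-1}=O(\delta)$. Summing over at most $n$ inequalities proves the lemma.

These errors are far larger than the duration of the oscillations which we shall produce at high levels. We therefore do not compare the trajectory with the exact solution of the cascade. Instead we relate each level to the preceding one, with an error independent of the speed.

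**Lemma 3** Let $\Theta$ be continuously differentiable and vanish outside $[1,2]$, with $|\Theta'|\le n$. On $[0,s_*]$, where $s_*\le9$, let $\sigma$ be continuous, let $v,w$ be continuously differentiable, and let $v(0)=w(0)=0$. Suppose that, for a constant $V$,

$$v'=V\Theta'(w)+O(n^{-4}),$$

and that $|\sigma|=1$ and $w'=V\sigma+O(n^{-3})$ whenever $0.9<w<2.1$. Then

$$v=\sigma\Theta(w)+O(n^{-2}),$$

uniformly in $V$.

On the open set where $0.9<w<2.1$, the function $\sigma$ is locally constant. There $(\sigma\Theta(w))'=V\Theta'(w)+O(n^{-2})$. On the open set where $w\notin[1,2]$, both $\sigma\Theta(w)$ and $\Theta'(w)$ vanish. These sets cover $[0,s_*]$, and integration proves the lemma.

We now choose the functions to be composed. Let

$$\varphi(y)=\tfrac12\big[y_+^2-(y-1)_+^2-(y-3)_+^2+(y-4)_+^2\big].$$

This function rises from 0 to 3 on $[0,4]$, and it has slope 1 wherever its value lies in $[1/2,5/2]$. For integers $\alpha,\beta$ with $0\le\alpha\le\beta-8$ and $\beta\le Q$, define

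$$B_{\alpha,\beta}(y)=\varphi(Q(y-1)-\alpha)-\varphi(Q(y-1)-\beta+4).$$

The function $B=B_{\alpha,\beta}$ takes values in $[0,3]$. It is positive exactly when $\alpha<Q(y-1)<\beta$, and it equals 3 when $\alpha+4\le Q(y-1)\le\beta-4$. We have $|B'|\le Q$, with equality wherever $1/2\le B\le5/2$. Finally, $B'/Q^2$ is a sum of eight terms $\pm(y-\theta)_+$ with $\theta\in[1,2]$.

Take $Q=16K$ with $K$ an integer, and put

$$J_\kappa=\{y\mid16\kappa+4\le Q(y-1)\le16\kappa+12\},\qquad
\Phi=\sum_{\kappa=0}^{K-1}B_{16\kappa+4,\,16\kappa+12}.$$

Thus $\Phi$ has one tooth on each of the disjoint segments $J_0,\dots,J_{K-1}$. Our basic cascade is

$$u_{-1}'=0,\qquad u_0'=Q(u_{-1})_+,\qquad u_j'=Q^{j-1}\Phi'(u_{j-1}),\quad1\le j\le L. \tag{9}$$

It has $1+8KL$ terms. Write $\sigma_0=1$ and $\sigma_j=\Phi'(u_{j-1})/Q$, so that $|\sigma_j|\le1$.

**Lemma 4** Suppose that (9) holds with errors $O(n^{-4})$ on $[0,s_*]$, $s_*\le9$, with the initial values of a cascade. Then $u_0=s+O(n^{-3})$, and the following statements hold for $1\le j\le L$.

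a) $u_j=\sigma_{j-1}\Phi(u_{j-1})+O(n^{-2})$.

b) If $0.6\le u_j\le2.4$, then $|\sigma_j|=1$, $\sigma_{j-1}=1$, and $u_{j-1}$ lies in some $J_\kappa$.

c) If $s_*\ge3$, then for every sequence $\kappa_1,\dots,\kappa_j\in\{0,\dots,K-1\}$ there is a segment in $[0,3]$ on which $u_j$ increases from 1 to 2, $\sigma_j=1$, and $u_{i-1}\in J_{\kappa_i}$ for $1\le i\le j$.

We have $u_{-1}=1/Q+O(n^{-4})$, and therefore

$$u_j'=Q^j\sigma_j+O(n^{-3}),\qquad0\le j\le L. \tag{10}$$

We prove a) and b) together by induction. Whenever $0.9<u_{j-1}<2.1$ we have $|\sigma_{j-1}|=1$, by the preceding case of b) or because $\sigma_0=1$. Lemma 3 and (10) now give a). The error comes only from the equations of levels $j-1$ and $j$, so its constant does not grow with $j$.

If $0.6\le u_j\le2.4$, then $\sigma_{j-1}\Phi(u_{j-1})\in[1/2,5/2]$. Hence $u_{j-1}$ lies in some $J_\kappa\subset[1,2]$, and $|\sigma_{j-1}|=1$. It follows that $\sigma_{j-1}=1$ and $\Phi(u_{j-1})\in[1/2,5/2]$. Thus $|\sigma_j|=1$, which proves b).

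For c), note that $u_0$ increases from 1 to 2 on a segment in $[0,3]$. Suppose that $u_{j-1}$ does so on a segment where $\sigma_{j-1}=1$. While it crosses the left half of $J_{\kappa_j}$, the value $\Phi(u_{j-1})$ rises from 0 to 3 and $\sigma_j\ge0$. By a), there is a subsegment on which $u_j$ passes from 1 to 2 and stays in $[1,2]$. On it $\sigma_j=1$ by b), and $u_j$ increases by (10). The lemma is proved.

**Theorem 2** If $50\le k\le n$, then

$$N(n,k)\ge\Big(\frac{n}{32\sqrt k}\Big)^{\sqrt{2k}-10}.$$

This weight is needed already for a system in which every inequality contains at most two unknowns, with coefficients $\pm1$ or $\pm1/2$.

Take $L=\lfloor\sqrt{2k}\rfloor-9$ and $K=\lfloor n/(16L)\rfloor\ge n/(32\sqrt k)$. Form the inequalities (8) for the cascade (9), and add the bounds $-1\le x[v]\le1$. There are $1+8KL+2(L+2)\le n$ inequalities, and the system is regular. Since the origin is feasible, $\|x(t)\|\le\|x_0\|\le n^{-11}$. The added bounds therefore never act.

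As long as $s\le9$ and all $|u_j|\le11$, Lemmas 2 and 4 show that all $|u_j|\le10$. By continuity, both lemmas apply on the whole of $[0,9]$.

Lemma 4 c) provides $K^L$ disjoint segments on which $u_L$ rises from 1 to 2. By (7), $n^{-k}<\lambda_L/2$. Consider any curve within $n^{-k}$ of the trajectory, and subtract $3\lambda_L/2$ from its coordinate corresponding to $x[u_L]$. The result has alternating non-zero signs at the $2K^L$ ends of these segments. A polynomial piece of degree $r$ can contain at most $r+1$ of these points. The weight is therefore at least $2K^L$, and the theorem follows.

Theorems 1 and 2 give the asymptotic formula

$$\ln N(n,k)\sim\sqrt{2\ln n\,\ln(1/\varepsilon)},\qquad\varepsilon=n^{-k},$$

whenever $k\to\infty$ and $k=n^{o(1)}$.

## Lower Bounds for the Limit Point

An algorithm might find $x_\infty$ without following the trajectory. This is possible for linear equations, where the limit is the orthogonal projection of $x_0$ on the solution set. For inequalities we show that the exponent remains the same, under standard hypotheses [11, 12].

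The *strong exponential time hypothesis* (SETH) states that for every $\eta>0$ there is a clause length for which satisfiability of formulas in conjunctive normal form with $m$ variables cannot be decided in time $O(2^{(1-\eta)m})$. The weaker *exponential time hypothesis* (ETH) excludes time $2^{o(m)}$ for clauses of length three. By the sparsification theorem [12] and the addition of unused variables, it does so even for formulas with at most $m$ clauses.

**Theorem 3** Consider the problem of finding $x_\infty$ within $\varepsilon$ for regular systems of size $n$ whose data are fractions with denominators at most $\varepsilon^{-2}$.

a) Let $k\ge100$ be fixed and $\varepsilon=n^{-k}$. Under SETH, no algorithm solves the problem in time $O(n^{\sqrt{2k}-11})$.

b) Let $\varepsilon=2^{-D}$ and $n=D^2$. Under ETH, no algorithm solves it in time $2^{o(\sqrt{D\log D})}$.

For comparison, Theorem 1 gives time $n^{\sqrt{2k}+O(1)}$ in case a). With $k=\lceil D/\log_2n\rceil$, it gives time $2^{O(\sqrt{D\log D})}$ in case b).

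Take a formula with $m$ variables and $d\ge1$ clauses. Adding unused variables if necessary, split the variables into $L$ blocks, each with $K$ possible assignments. We shall choose $K\ge4L$. Number the assignments of each block by $0,\dots,K-1$, and put

$$Q=16K,\qquad n=16KL(d+1).$$

*Evaluation of the formula.* For clause $i$ and block $j$, let $\Theta_{ij}$ be the sum of $B_{16\kappa,16\kappa+16}$ over the assignments $\kappa$ of that block which make some literal of the clause true. On $J_\kappa$ this function is constant, equal to 3 for such an assignment and to 0 otherwise.

Add to (9) the variables $g_{ij}$ of level $j$ and $y_0,\dots,y_d$ of level $L+1$, with equations

$$g_{ij}'=Q^{j-1}\Theta_{ij}'(u_{j-1}),\qquad y_0'=Q^LB_{0,10}'(u_L),$$

$$y_i'=Q^LB_{11,Q}'(w_i),\qquad w_i=u_L+\frac4Q\sum_{j=1}^Lg_{ij},\qquad1\le i\le d.$$

This is a cascade with at most $1+8(KL+1)(d+1)$ terms. Consider the trajectory of its inequalities (8), on an interval $[0,s_*]\subset[0,9]$ where all variables have modulus at most 11. Lemmas 2, 3 and 4 give

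$$g_{ij}=\sigma_{j-1}\Theta_{ij}(u_{j-1})+O(n^{-2}).$$

Since $Q\ge64L$, it follows that $|w_i-u_L|\le0.2$.

Suppose that $0.6\le u_L\le2.4$ at some moment. Repeated use of Lemma 4 b) shows that $|\sigma_L|=1$, and that $\sigma_{j-1}=1$ and $u_{j-1}\in J_{\kappa_j}$ for $1\le j\le L$. The indices $\kappa_j$ form an assignment of all the Boolean variables. Let $\nu_i$ be the number of blocks in which it satisfies clause $i$. At this moment $\Theta_{ij}'(u_{j-1})=0$, and therefore

$$w_i'=Q^L\sigma_L+O(n^{-3}),\qquad Q(w_i-u_L)=12\nu_i+O(n^{-1}). \tag{11}$$

In particular (11) holds whenever $0.9<w_i<2.1$. Lemma 3 yields

$$y_0=\sigma_LB_{0,10}(u_L)+O(n^{-2}),\qquad y_i=\sigma_LB_{11,Q}(w_i)+O(n^{-2}). \tag{12}$$

All variables thus have modulus at most 10. By continuity we may take $s_*=9$.

Put $Y=y_0+\dots+y_d$. If $Y>3d+1$ at some $s\le9$, then every $y_i$ exceeds $1-O(n^{-1})$. By (12), $0<Q(u_L-1)<10$ and $Q(w_i-1)>11$ for all $i$. By (11), every $\nu_i$ is positive, so the formula is satisfiable.

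Conversely, take the segment which Lemma 4 c) provides for a satisfying assignment. By (10), the part of it where $4\le Q(u_L-1)\le6$ has length at least $Q^{-L-1}$. There

$$15\le Q(w_i-1)\le12L+7\le Q-4,$$

and so $Y\ge3d+2$.

*Recording the answer.* We have no such description of $Y$ after $s=9$, so its later values must be prevented from affecting the answer. Introduce unknowns $q_1,q_2,q_3$ with initial values $1/10,0,0$, and the inequalities

$$q_1\le0,\qquad r=q_2-q_1+(1-3\delta)/10\le0, \tag{13}$$

$$R=\sum_{i=0}^dx[y_i]-(3d+1)\lambda_{L+1}+q_2-q_3\le0. \tag{14}$$

Add also the bounds $\pm1$ on all unknowns. The total number of inequalities is at most $(8KL+2L+10)(d+1)+14\le n$. The point with $q_2=-1/2$, $q_3=0$ and all other coordinates $-1/4$ has slack at least $1/8$. The system is therefore regular.

The point with $q_2=-1/10$ and all other coordinates zero is feasible and lies within $0.2$ of $x_0$. By Lemma 1 the bounds $\pm1$ never act, whether or not (14) is present.

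First omit (14), and call the resulting trajectory $\tilde x$. On it $q_3=0$, the cascade moves as described above, and

$$\dot q_1=-(q_1)_++r_+,\qquad\dot q_2=-r_+.$$

Hence $q_2$ does not increase, $q_1\ge e^{-t}/10$, and $q_1+q_2\le e^{-t}/10$. For $t\le3\delta$ we get $r\le0$, so $q_2=0$. Put $H=-q_2(9\delta)$. For $6\delta\le t\le9\delta$,

$$r=2q_2-(q_1+q_2)+(1-3\delta)/10\ge-2H+\delta/5.$$

Thus $H\ge3\delta(\delta/5-2H)$, and $H\ge\delta^2/2=n^{-10}/2$. The unknowns of the cascade form a vector of norm at most $n^{-11}$ at all times. Consequently, along $\tilde x$,

$$R\le\sqrt n\,n^{-11}-H<0\qquad\text{for }t\ge9\delta.$$

If the formula is unsatisfiable, then also $R=\lambda_{L+1}(Y-3d-1)+q_2\le0$ for $t\le9\delta$. So $\tilde x$ is the trajectory of the full system, and $q_3(\infty)=0$.

If the formula is satisfiable, then $R\ge\lambda_{L+1}$ along $\tilde x$ on a segment of length $\ell=\delta Q^{-L-1}$ in $[0,3\delta]$. Let $a$ be the row of (14), so that $\|a\|^2=d+3\le n$. In the full system $\dot q_3=R_+$. Applying (2) to the system without (14), we obtain $\|x(t)-\tilde x(t)\|\le\|a\|\,q_3(\infty)$. Hence

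$$q_3(\infty)\ge\ell\,\big(\lambda_{L+1}-n\,q_3(\infty)\big).$$

Since $n^{-L-6}\le\ell\le1/n$, inequality (7) gives

$$q_3(\infty)\ge\ell\lambda_{L+1}/2\ge3n^{-(L+10)^2/2}.$$

Thus, whenever $k\ge(L+10)^2/2$, knowledge of $x_\infty$ within $n^{-k}$ decides satisfiability. All denominators in the data are at most $n^{k+1}$.

*Choice of parameters.* For a), take $L=\lfloor\sqrt{2k}\rfloor-10\ge4$ and $K=2^{\lceil m/L\rceil}$, with $m$ large. For a fixed clause length, $d$ is polynomial in $m$, so $n=2^{m/L+o(m)}$. The system can be written down in time $O(n^3)$. The number $\mu=\max(3,\sqrt{2k}-11)$ is less than $L$. The supposed algorithm would decide satisfiability in time $2^{(\mu/L)m+o(m)}$ for every clause length, contrary to SETH.

For b), let $d\le m$. Choose a power of two $K$ in $[4m,8m)$, and put

$$L=\lceil m/\log_2K\rceil,\qquad k=\lceil(L+10)^2/2\rceil,\qquad D=\lceil k\log_2n\rceil.$$

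Then $m\le n=O(m^3)$, and $D$ has the order $m^2/\log m$. For large $m$ the system is therefore regular of size $D^2$, and it is constructed in polynomial time. Since $\sqrt{D\log D}=O(m)$, the supposed algorithm would contradict ETH. Theorem 3 is proved.

## Methods for a Linear Programming Problem

The exterior methods (7) and (20) of [1] descend along the gradient of the objective plus $\tau$ times the penalty. In the first, the coefficient is prescribed and satisfies $0<\tau\le\dot\tau$. In the second, $\tau(0)=0$ and $\dot\tau$ equals the current penalty times $T-\tau$, where $T>0$ is fixed.

For a system constructed in Theorem 2 or 3, consider the linear program

$$\text{minimize }\ \xi\qquad\text{subject to}\quad-1\le\xi\le1,\quad Ax\le b. \tag{15}$$

Its solution set is compact, Slater's condition holds, and its constraints are essential in the sense of [1].

**Theorem 4** Apply the exterior method with quadratic penalty to (15), starting from $(0,x_0)$. Let $\tau\ge0$ be any continuous coefficient with $\int_0^\infty\tau\,dt=\infty$; this includes both rules above. Then the component $x$ of the trajectory obeys the lower bound of Theorem 2, and its limit obeys the lower bounds of Theorem 3, for the respective systems and under the same hypotheses.

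This component satisfies $\dot x=\tau(t)f(x)$. It is therefore the trajectory of (1) at the time $\int_0^t\tau\,dt'$. The change of time preserves the limit and the oscillations counted in Theorem 2. For the first rule the integral clearly diverges. For the second, $\tau$ does not decrease, and it is positive for $t>0$ because $x_0$ violates the inequality attached to $u_0$. The theorem follows.

The cost of reproducing these methods with high accuracy therefore cannot be removed by another such rule for the penalty coefficient. It is already present when the coefficient is constant.
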